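# Attention Layers Solve Single-Location Regression from Every Initialization, with an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-location regression asks a model to find the one informative token of a sequence and to regress on it. Marion et al. (2025) proved that a simplified attention layer learns this task by projected gradient descent. Their theorem requires exact population gradients and an initialization on a manifold defined by the unknown parameters, and it gives no rate. We lift these three restrictions when the embedding dimension $d$ is large compared with the sequence length. With one fresh sample per step, a constant inverse temperature of order $d^{-1/2}$, and nonincreasing step sizes, the algorithm recovers the oracle parameters with high probability from *every* initialization. Its squared error after $t$ samples is of order $d/t$, which is minimax optimal, with no logarithmic factor and no dependence on the sequence length. The result covers a general class of sigmoidal activations. It also implies that the trained layer can be made asymptotically Bayes optimal whenever $t/d\to\infty$, a condition that is necessary for any method.

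## 1 Introduction

An attention layer (Bahdanau et al., 2015; Vaswani et al., 2017) chooses which tokens to read according to their content. Since this ability is acquired by stochastic optimization of a non-convex loss, one would like to know when training produces it, and from how much data.

Single-location regression (Marion et al., 2025) makes these questions precise. A hidden direction $k^\star$ marks the informative token, and a second direction $v^\star$ maps that token to the output. The main theorem of Marion et al. states that projected gradient descent (PGD) on the population risk recovers $\pm(k^\star,v^\star)$ from a generic point of an invariant manifold. This manifold depends on $k^\star$ and $v^\star$, so a learner cannot start there. General initializations, stochastic gradients, convergence rates, and activations other than erf were left open.

Later works study softmax versions of the task (Dohmatob, 2025; Duranthon et al., 2025), several heads (Sagitova et al., 2026), and axial attention (Pantea & Dieuleveut, 2026). To our knowledge, none of them proves joint recovery of both directions from finitely many samples and an arbitrary starting point. Appendix D gives a closer comparison.

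**Contributions.** We prove that single-sample PGD recovers the oracle parameters from every initialization, at the minimax rate $d/t$, for all sequence lengths up to a small multiple of $d$. The key and the value are trained together with the same step size, and the temperature never changes. No penalty, restart, or post-processing is used.

The result does not come from a benign landscape, since the oracle need not even be a global minimizer of the risk. It comes from the noise of the stochastic gradient. A logarithmic number of large initial steps aligns the key and the value equally with $k^\star$, wherever they start. When the steps become small, the concavity of the activation breaks this tie in favor of the key, and the iterates enter the basin of the oracle.

**Organization.** Section 2 recalls the task and the predictor. Section 3 describes the risk and the statistical limits of the problem. Section 4 contains the main theorem, and Section 5 concludes. Proofs are in the Appendix.

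## 2 The regression task and its attention-based predictor

### 2.1 Statistical setting

We work in the model of Marion et al. (2025). Let $k^\star,v^\star\in\mathbb S^{d-1}$, $\gamma>0$, and $\mu=\sqrt{d/2}$. The input $\mathbb X=(X_1,\dots,X_L)$ has $L\ge2$ tokens. Given a latent index $J_0$ with arbitrary law, the tokens are independent, and
$$
X_{J_0}\sim\mathcal N(\mu k^\star,\gamma^2I_d),\qquad X_\ell\sim\mathcal N(0,I_d)\ \ (\ell\ne J_0),\qquad Y=X_{J_0}^\top v^\star+\xi .
$$
The noise $\xi$ is independent of $(\mathbb X,J_0)$, with mean zero and variance $\varepsilon^2$. No higher moment is needed.

**Assumption 1.** $k^{\star\top}v^\star=0$.

### 2.2 The predictor

For $z=(k,v)\in\mathcal S:=(\mathbb S^{d-1})^2$ and an inverse temperature $\lambda>0$, let
$$
T_\lambda^{(k,v)}(\mathbb X)=\sum_{\ell=1}^L\sigma(\lambda X_\ell^\top k)\,X_\ell^\top v,\qquad \mathcal R_\lambda(z)=\mathbb E\big[(Y-T_\lambda^{(k,v)}(\mathbb X))^2\big].
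$$
This is a rank-one attention head, read at a [CLS] token, with a component-wise activation. We write $z^\star=(k^\star,v^\star)$.

**Assumption 2.** The function $\sigma$ is odd and smooth, with bounded derivatives. Moreover, $\sigma'>0$, $\sigma(+\infty)=1$, and $x\sigma'(x)<\sigma(x)$ for $x>0$.

The last condition holds if $\sigma$ is strictly concave on $(0,\infty)$. Examples are $\mathrm{erf}$, which is the original choice, $\tanh$, and $\frac2\pi\arctan$. Both assumptions are in force throughout.

We parameterize the temperature by $\lambda=a/\mu$, where $a>0$ is any fixed number, and we set $s(\kappa)=\sigma(a\kappa)$. In this scaling, the informative token meets the nonlinear part of $\sigma$. For instance, the experimental values $d=400$ and $\lambda=0.1$ of Marion et al. give $a=\sqrt2$.

The letters $c,C$ denote positive constants that depend only on $(\sigma,a,\gamma,\varepsilon)$ and may change from line to line. The symbols $o(1)$ and $o_{\mathbb P}(1)$ refer to the limit $L/d\to0$. They are uniform in $z$, $z^\star$, and the laws of $J_0$ and $\xi$.

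## 3 Risk of the predictor and statistical limits

As in Marion et al. (2025), we use the five overlaps
$$
\kappa=k^\top k^\star,\quad \nu=v^\top v^\star,\quad \theta=v^\top k^\star,\quad \eta=k^\top v^\star,\quad \rho=k^\top v .
$$
With $P_k=I_d-kk^\top$, the Riemannian gradient on $\mathcal S$ is $\nabla F=(P_k\partial_kF,\,P_v\partial_vF)$.

**Bias and variance.** Our first result separates two scales in the risk.

**Proposition 1.** *On $\mathcal S$, we have $\mathcal R_\lambda=\mu^2h^2+V$, where $h=\mathbb E[T_\lambda^{(k,v)}(\mathbb X)]/\mu$ and $V=\mathrm{Var}(Y-T_\lambda^{(k,v)}(\mathbb X))$. Let*
$$
h_0=\theta s(\kappa),\qquad V_0=\varepsilon^2+\gamma^2\|v^\star-s(\kappa)v-\theta s'(\kappa)k\|^2 .
$$
*The functions $h$ and $V$ have smooth extensions to $\mathbb R^{2d}$ with the following property. On the product of the unit balls, the derivatives of $h-h_0$ of orders $0$ to $3$, and those of $V-V_0$ of orders $0$ to $2$, are $o(1)$ in operator norm. Furthermore, $h(z^\star)=0$ and $\nabla V(z^\star)=0$.*

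The bias term makes the problem stiff: its curvature is of order $d$, whereas that of $V$ is bounded. The proposition also gives the oracle risk
$$
\mathcal R_\lambda(z^\star)=\varepsilon^2+\gamma^2(1-\sigma(a))^2+o(1).\tag{1}
$$

**An obstacle to global convergence.** Suppose that $a\sigma'(0)\ge1$. Take $k=v^\star$, and take $v\perp v^\star$ with $\theta=1/(a\sigma'(0))$. Then $h=0$ by formula (4) below, and $V_0=\varepsilon^2$. For small $L/d$, this point therefore has a *lower* risk than the oracle, although $\kappa=\nu=0$. No method that decreases $\mathcal R_\lambda$ at each step can recover $\pm z^\star$ from it. This is consistent with the low-risk runs without recovery reported by Marion et al. (2025, Appendix E).

**Lower bound.** The following benchmark is the classical bound for linear regression, adapted to our setting.

**Proposition 2.** *Let $\xi$ be Gaussian with $\varepsilon>0$, let $d\ge50$, and set $\varrho_n=\min\{1,\varepsilon^2d/(\gamma^2n)\}$. There is a universal constant $c>0$ such that:*

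*(i) for any estimator $\hat v$ based on $n$ samples, there is a $z^\star$ for which $\min_\pm\|\hat v\pm v^\star\|^2\ge c\varrho_n$ with probability at least $1/2$;*

*(ii) for any predictor trained on $n$ samples, there is a $z^\star$ for which its risk is at least $\varepsilon^2+c\gamma^2\varrho_n$ with probability at least $1/2$.*

## 4 Stochastic gradient descent recovers the oracle from every initialization

We study the online version of the algorithm of Marion et al. (2025).

**Definition 1 (Stochastic PGD).** Let $(\mathbb X_t,Y_t)_{t\ge0}$ be independent samples, and let $\mathcal L_t(k,v)=(Y_t-T_\lambda^{(k,v)}(\mathbb X_t))^2$. Starting from $z_0\in\mathcal S$, set
$$
k_{t+1}=\mathrm{Proj}\big(k_t-\alpha_tP_{k_t}\partial_k\mathcal L_t(z_t)\big),\qquad
v_{t+1}=\mathrm{Proj}\big(v_t-\alpha_tP_{v_t}\partial_v\mathcal L_t(z_t)\big),
$$
where $\mathrm{Proj}(x)=x/\|x\|$.

The step sizes are fixed in advance:
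$$
\alpha_t=d^2\quad\text{for } t<t_1:=4\lceil\log_2d\rceil,\qquad\qquad \alpha_t=\frac{A}{t+Bd}\quad\text{for } t\ge t_1 .\tag{2}
$$
Because of the projection, the first steps cannot diverge. Each of them essentially replaces a parameter by the direction of its negative stochastic gradient.

**Theorem 3.** *Fix $a>0$ and let $\lambda=a/\mu$. There exist constants $A,B_0,C$ and, for each $\delta\in(0,1)$, a constant $c_\delta>0$ such that the following holds. Assume that $L\le c_\delta d$, and use the step sizes (2) with $B=B_0/\delta$. Then, for every $z_0\in\mathcal S$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which*
$$
z_t\xrightarrow[t\to\infty]{}z_\infty\in\{z^\star,-z^\star\}.
$$
*Moreover, for all $t\ge d$,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\|z_t-z_\infty\|^2+\big|\mathcal R_\lambda(z_t)-\mathcal R_\lambda(z^\star)\big|\Big)\Big]\le\frac{C}{\delta}\,\frac dt .
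$$

The sign is immaterial, since $z$ and $-z$ define the same predictor. By Proposition 2, the parameter error has the optimal order in both $d$ and $t$.

Theorem 5 of Marion et al. (2025) requires $z_0$ to be a generic point of $\mathcal M=\{\theta=\eta=\rho=0\}$. Here there is no exceptional set. One may start at a saddle point, on the diagonal $k_0=v_0$, or at the misleading point of Section 3. The population dynamics cannot have this property, because they have fixed points other than $\pm z^\star$. The experiments of Marion et al. also suggested that, outside $\mathcal M$, the inverse temperature must decrease during training. Theorem 3 shows that a decreasing step size can play this role.

Letting $a$ grow slowly yields a trained counterpart to their Corollary 2, which concerns the oracle predictor.

**Corollary 4.** *Let $d\to\infty$ with $L=o(d)$ and $n/d\to\infty$. There are an inverse temperature and step sizes of the form (2), independent of the data and of $z^\star$, such that $\mathcal R_\lambda(z_n)\to\varepsilon^2$ in probability, uniformly in $z_0$. Conversely, if $\xi$ is Gaussian, $\varepsilon>0$, and $n=O(d)$, then no method attains this limit uniformly in $z^\star$.*

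Our result has two limitations. First, Theorem 3 is a high-dimensional statement whose constants depend on $a$ in a way that we do not track. The theorem of Marion et al. holds on $\mathcal M$ for all $d$, $L$, and $\lambda$, so it is not a special case of ours. Second, the large steps exploit the mean of the informative token, which a procedure tailored to the model could estimate directly. The point of the theorem is that gradient steps on the squared loss find and use this information by themselves.

## 5 Conclusion

Stochastic PGD solves single-location regression from any starting point with $O(d)$ samples, and then improves at the minimax rate. Gradient noise, usually an error term in such analyses, is what makes the convergence global. It would be interesting to quantify the dependence on $a$, to allow samples to be reused, and to see whether large initial steps help softmax or multi-head layers in the same way.

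## References

- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.
- D. Bahdanau, K. Cho, and Y. Bengio. Neural machine translation by jointly learning to align and translate. *ICLR*, 2015.
- N. Barnfield, H. Cui, and Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.
- G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22, 2021.
- E. Dohmatob. Understanding softmax attention layers: Exact mean-field analysis on a toy problem. *NeurIPS*, 2025.
- O. Duranthon, P. Marion, C. Boyer, B. Loureiro, and L. Zdeborová. Statistical advantage of softmax attention: Insights from single-location regression. arXiv:2509.21936, 2025.
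- R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*. North-Holland, 1970.
- Y. Li, C. Wei, and T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. *NeurIPS*, 2019.
- P. Marion, R. Berthier, G. Biau, and C. Boyer. Attention layers provably solve single-location regression. *ICLR*, 2025. arXiv:2410.01537.
- S. Oymak, A. S. Rawat, M. Soltanolkotabi, and C. Thrampoulidis. On the role of attention in prompt-tuning. *ICML*, 2023.
- A.-T. Pantea and A. Dieuleveut. Understanding axial attention in TSFMs through single location regression. arXiv:2610.40188, 2026.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.
- D. Saad and S. Solla. On-line learning in soft committee machines. *Physical Review E*, 52, 1995.
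- M. Sagitova, O. Duranthon, and L. Zdeborová. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Vary, P. Ablin, B. Gao, and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. arXiv:2405.01702, 2024.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Zhu, J. Wu, B. Yu, L. Wu, and J. Ma. The anisotropic noise in stochastic gradient descent: Its behavior of escaping from sharp minima and regularization effects. *ICML*, 2019.

# Appendix

**Organization of the Appendix.** Section A divides the proof of Theorem 3 into three steps. Section B proves the intermediate results and the statements of the main text, using two lemmas from Section C. Section D returns to related work.

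**Notation.** The predictor is invariant under permutations of the tokens, so we take $J_0=1$. Thus $X_1=\mu k^\star+\gamma Z_1$ and $X_\ell=Z_\ell$ for $\ell\ge2$, where the $Z_\ell$ are independent standard Gaussian vectors. The ratio $L/d$ is always assumed small enough. We write $\mathcal R$, $T$, $s$, $s'$ for $\mathcal R_\lambda$, $T_\lambda^{(k,v)}(\mathbb X)$, $s(\kappa)$, $s'(\kappa)$. We let $r=Y-T$, $\Delta=\|z-z^\star\|$, and $G\sim\mathcal N(0,1)$. Define $x,y\in\mathbb R^L$ and $U,W\in\mathbb R^d$ by
$$
x_\ell=\sigma'(\lambda X_\ell^\top k)X_\ell^\top v,\quad y_\ell=\frac{\sigma(\lambda X_\ell^\top k)}{\lambda},\quad U=P_k\sum_\ell x_\ell X_\ell,\quad W=P_v\sum_\ell y_\ell X_\ell .
$$
A subscript $+$ denotes the value after one step of size $\alpha$ from a fixed point $z\in\mathcal S$:
$$
k_+=\mathrm{Proj}(k+2\alpha\lambda rU),\qquad v_+=\mathrm{Proj}(v+2\alpha\lambda rW).\tag{3}
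$$
The vector $g=2\lambda r(U,W)$ has mean $-\nabla\mathcal R(z)$. Since $\sigma$ is odd, the dynamics commute with $z\mapsto-z$.

## A Outline of the proof of Theorem 3

**Step 1: Large steps erase the initialization.** Let
$$
M=\max(|\kappa|,|\theta|),\qquad S=\min(|\kappa|,|\theta|),\qquad Q=S+|\rho|,\qquad \iota=\sqrt{L/d}+d^{-1/8}=o(1).
$$
A large step amplifies the overlaps with $k^\star$ by a factor of order $1/\iota$, unless $\rho$ interferes.

**Lemma 5.** *There are constants $c_0,c_1,C$ with the following property. Let $\alpha=d^2$, $1\le N\le d^{1/4}$, $b=N/\sqrt d$, and $[u]=\max\{u-Cb,\ b/N^2\}$. With probability at least $1-CN^{-1/2}$:*

*(i) $M_+\le1-c_1$;*

*(ii) if $M\le1-c_1$, then $M_+\ge\min\{c_0,\ c_0[M]/\iota-C\iota M-Cb\}$;*

*(iii) if $c_0\le M\le1-c_1$, then $S_+\ge\min\{c_0,\ c_0[S]/\iota-C\iota Q-Cb\}$ and $Q_+\le C(S_++\iota Q+b)$.*

Once the overlaps are of order one, their evolution is asymptotically deterministic. Set $\psi(u)=(1-u)^2/(1-u+2\gamma^2)$.

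**Lemma 6.** *(i) If $\alpha=d^2$ and $S\ge c_0$, then*
$$
(\kappa_+^2,\theta_+^2,\nu_+^2)=\Big(\psi(\kappa^2),\ \psi(\theta^2),\ \frac{\theta^2\nu^2}{1-\theta^2+2\gamma^2}\Big)+o_{\mathbb P}(1).
$$
*(ii) If $\alpha d\to\tau\in(0,1]$, then*
$$
(\kappa_+,\theta_+,\nu_+)=(\kappa,\theta,\nu)+\tau\big(-\theta^2ss'(1-\kappa^2),\ -\theta s^2(1-\theta^2),\ \theta^2s^2\nu\big)+O(\tau^2)+o_{\mathbb P}(1).
$$

The map $\psi$ is a contraction of $[0,1]$, since $|\psi'(u)|=1-\big(\frac{2\gamma^2}{1-u+2\gamma^2}\big)^2$. Its fixed point $u_\star$ lies in $(0,1/2)$, because $0<\psi(u)<1-u$ for $u<1$.

**Proposition 7.** *Uniformly in $z_0$, we have $(\kappa_{t_1}^2,\theta_{t_1}^2,\nu_{t_1})=(u_\star,u_\star,0)+o_{\mathbb P}(1)$.*

**Step 2: Concavity breaks the tie.** The first small steps remove the bias $\mu\theta s(\kappa)$, so one of $\kappa$ and $\theta$ has to vanish. The next result shows that it is $\theta$.

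**Proposition 8.** *There is a constant $\bar\kappa\in(0,1)$ with the following property. For every $\omega>0$, if $A/B$ is small enough, there is an integer $i$, independent of $d$ and $L$, such that at time $t_2=t_1+i$, with probability $1-o(1)$,*
$$
|\kappa_{t_2}|\ge\bar\kappa,\qquad|\theta_{t_2}|\le\omega,\qquad|\nu_{t_2}|\le\omega .
$$

**Step 3: Convergence to the oracle.** The risk is a poor Lyapunov function for steps of order $1/d$, because its curvature and the variance of $g$ are both of order $d$. We replace it by a function of bounded curvature.

**Proposition 9.** *There are constants $H,\omega,c_2>0$ and a function $\Psi$, smooth near $\mathcal S$, with first and second derivatives bounded by $C$ on $\mathcal S$, such that:*

*(i) $c\Delta^2\le\Psi\le C\Delta^2$ on $\mathcal S$;*

*(ii) $\Psi\le H+1$ whenever $\kappa\ge\bar\kappa$ and $|\theta|,|\nu|\le\omega$;*

*(iii) on $\Omega=\{\Psi<H+2\}$, we have $\|\nabla h\|\ge c$ and $\langle\nabla\Psi,\nabla\mathcal R\rangle\ge c_2\Psi+\mu^2h^2$.*

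A martingale argument then keeps the iterates in $\Omega$ and gives the rate (Section B.8).

## B Proofs of the main results

### B.1 Proof of Proposition 1

Assumption 1 gives $\mathbb EY=0$, hence the decomposition. By Gaussian integration by parts, on $\mathcal S$,
$$
h=\theta\,\mathbb E\sigma(a\kappa+\lambda\gamma G)+\frac{a\rho}{\mu^2}\Big(\gamma^2\mathbb E\sigma'(a\kappa+\lambda\gamma G)+(L-1)\mathbb E\sigma'(\lambda G)\Big).\tag{4}
$$
We extend $h$ by this formula. The claims on $h$ follow, since $\lambda$ and $L/\mu^2$ are $o(1)$ and the overlaps have bounded derivatives on the unit balls.

The function $V$ is already defined on $\mathbb R^{2d}$. Taylor's formula gives
$$
T=\mu\theta s+\gamma Z_1^\top(sv+\theta s'k)+\lambda\sum_\ell\zeta_\ell,
$$
where
$$
\zeta_1=\gamma^2\int_0^1\Big(a\theta(Z_1^\top k)^2(1-u)\sigma''+(Z_1^\top k)(Z_1^\top v)\sigma'\Big)(a\kappa+u\lambda\gamma Z_1^\top k)\,du,
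$$
$$
\zeta_\ell=(Z_\ell^\top k)(Z_\ell^\top v)\int_0^1\sigma'(u\lambda Z_\ell^\top k)\,du\qquad(\ell\ge2).
$$
Consequently,
$$
r=\xi-\mathbb ET+\gamma Z_1^\top(v^\star-sv-\theta s'k)-\lambda\sum_\ell(\zeta_\ell-\mathbb E\zeta_\ell).\tag{5}
$$
The $\zeta_\ell$ are independent. On the unit balls, they are bounded by $C$ in $L^4$, and so are their first two derivatives along fixed unit directions. The last term of (5) and its first two directional derivatives therefore have $L^4$ norm at most $C\lambda\sqrt L=o(1)$. Expanding $V=\|r-\mathbb Er\|_{L^2}^2$ proves the claim on $V-V_0$.

It remains to show that $z^\star$ is critical. We use a sign symmetry, as Marion et al. (2025) do for the invariance of $\mathcal M$. Let $O$ be orthogonal, with $Ok^\star=k^\star$ and $Ov^\star=-v^\star$. Applying $O$ to all tokens shows that $\mathcal R(Ok,-Ov)=\mathcal R(k,v)$. This isometry fixes $z^\star$, so it also fixes $\nabla\mathcal R(z^\star)$. The choice $O=2k^\star k^{\star\top}-I_d$ forces the first component of this gradient to vanish. The choice $O=I_d-2v^\star v^{\star\top}$ does the same for the second. Since $h(z^\star)=0$, we get $\nabla V(z^\star)=0$. ∎

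### B.2 Proof of Proposition 2

Take $k^\star=e_1$, and reveal $k^\star$ and the latent indices to the learner. Let $u^2=c\varrho_n\le1/4$. For $w\in\{\pm1\}^{d-2}$, set
$$
v_w=\big(0,\ \sqrt{1-u^2},\ uw/\sqrt{d-2}\big).
$$
By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $m\ge2^{(d-2)/8}$ sign vectors at pairwise Hamming distance at least $(d-2)/8$. For any two of them,
$$
u^2/2\le\|v_w-v_{w'}\|^2\le4u^2,\qquad\|v_w+v_{w'}\|^2\ge3 .
$$
The Kullback–Leibler divergence between the corresponding laws of the sample is $n\gamma^2\|v_w-v_{w'}\|^2/(2\varepsilon^2)\le2cd$. This is at most $\frac13\log m$ for small $c$. Since $\log m\ge6\log2$, Fano's inequality shows that every test errs with probability at least $1-\frac13-\frac16=\frac12$ for some $w$.

An estimator with $\min_\pm\|\hat v\pm v_w\|^2<u^2/8$ identifies $w$, which proves (i). The risk of a predictor $f$ is $\varepsilon^2+\|f(\mathbb X)-X_{J_0}^\top v_w\|_{L^2}^2$, and $\|X_{J_0}^\top(v_w-v_{w'})\|_{L^2}=\gamma\|v_w-v_{w'}\|$. A risk below $\varepsilon^2+\gamma^2u^2/8$ thus identifies $w$ as well, which proves (ii). ∎

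### B.3 Proof of Lemma 5

Let $E$ be a four-dimensional subspace containing $k,v,k^\star,v^\star$, and write $Z_\ell=Z_\ell^E+Z_\ell^\perp$. The vectors $x$ and $y$ depend only on the $Z_\ell^E$. For $\ell\ge2$, we have $|x_\ell|+|y_\ell|\le C\|Z_\ell^E\|$. With $c_\lambda=\mathbb E\sigma'(\lambda G)$, Gaussian integration by parts and conditioning on $Z_\ell^\top k$ give
$$
P_k\mathbb E[x_\ell Z_\ell^E]=c_\lambda P_kv,\qquad\mathbb E[y_\ell Z_\ell^E]=c_\lambda k,\qquad|\mathbb E[x_\ell y_\ell]|\le C|\rho| .\tag{6}
$$

**A good event.** Each of the following properties fails with probability at most $CN^{-1/2}$. Note that $N^{-1/2}\ge d^{-1/8}$.

(a) $\|Z_1^E\|\le\sqrt N$, and $|X_1^\top k|,|X_1^\top v|\ge1/N$. This follows from Markov's inequality and the boundedness of Gaussian densities.

(b) $\sum_{\ell\ge2}(x_\ell^2+y_\ell^2)\le C(L+\sqrt d)\le C\iota^2d$. This is Chebyshev's inequality for $\sum_{\ell\ge2}\|Z_\ell^E\|^2$.

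(c) The sums over $\ell\ge2$ of $x_\ell Z_\ell^E$, of $y_\ell Z_\ell^E$, and of $x_\ell y_\ell$ are within $\sqrt{NL}$ of their means. This is again Chebyshev's inequality.

(d) Both $\|x\|$ and $\|y\|$ are at least $\max\{\sqrt{L/N},\ cL/(\iota\sqrt d)\}$.

To prove (d), note that for $\ell\ge2$,
$$
\mathbb P(|x_\ell|\le u)\le Cu+\mathbb P(\lambda|Z_\ell^\top k|>1)\le Cu+\lambda^2 .
$$
By Markov's inequality, at least half of these coordinates exceed $u$ in absolute value, except with probability $2(Cu+\lambda^2)$. In that case $\|x\|\ge u\sqrt L/2$, and $u=2/\sqrt N$ gives the first bound. If $L\le\sqrt d$, the first bound implies the second, because $\iota\sqrt d\ge d^{3/8}$. If $L>\sqrt d$, take for $u$ a small constant. Chebyshev's inequality then gives $\|x\|\ge c\sqrt L$ except with probability $C/L$, which suffices since $\iota\sqrt d\ge\sqrt L$. The argument for $y$ is the same.

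(e) The components of $U$ and $W$ orthogonal to $E$ satisfy $\|U^\perp\|\asymp\sqrt d\|x\|$, $\|W^\perp\|\asymp\sqrt d\|y\|$, and
$$
\Big|\langle U^\perp,W^\perp\rangle-(d-4)\Big(\gamma^2x_1y_1+\sum_{\ell\ge2}x_\ell y_\ell\Big)\Big|\le N\sqrt d\,\|x\|\|y\| .
$$
Indeed, given the $Z_\ell^E$, the coordinates of $(U^\perp,W^\perp)$ form $d-4$ independent centered Gaussian pairs, and Chebyshev's inequality applies.

(f) $|r|\ge1/d$. This is Lemma 11.

From now on, we assume (a)–(f).

**Decomposition of the step.** Let $p=|x_1|/\|x\|$. By (6),
$$
U=\mu x_1P_kk^\star+(L-1)c_\lambda P_kv+U'+U^\perp,\tag{7}
$$
where $U'\in E$ and $\|U'\|\le\gamma|x_1|\sqrt N+\sqrt{NL}\le CN\|x\|$. After division by $\sqrt d\|x\|$, the first three terms of (7) have norms at most $p$, $C\iota$, and $Cb$. The last one has norm of order one and is orthogonal to the others. Hence $\|U\|\asymp\sqrt d\|x\|$. The same statements hold for
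$$
W=\mu y_1P_vk^\star+(L-1)c_\lambda P_vk+W'+W^\perp .
$$
By (d) and (f), $\alpha\lambda|r|\|U\|\ge cd^{7/8}$, and likewise for $W$. So $k_+$ and $v_+$ are within $b$ of $\mathrm{sign}(r)U/\|U\|$ and $\mathrm{sign}(r)W/\|W\|$. Since $\|U^\perp\|\ge c\|U\|$ and $\|W^\perp\|\ge c\|W\|$, assertion (i) follows.

**Amplification.** Suppose that $M\le1-c_1$. Taking the inner product of (7) with $k^\star$ yields
$$
|\kappa_+|\ge cp-C\iota(|\theta|+|\rho\kappa|)-Cb .\tag{8}
$$
By (a), $|\lambda X_1^\top k|\le a+1$, so $|x_1|\ge c|X_1^\top v|\ge c\mu[|\theta|]$. Similarly, $|y_1|\ge c\mu[|\kappa|]$. Together with (b), this gives $p\ge c\min\{1,[|\theta|]/\iota\}$. The error terms in (8) are $o(1)$, so there is a constant $c_0$ such that
$$
|\kappa_+|\ge\min\{c_0,\ c_0[|\theta|]/\iota-C\iota(|\theta|+|\rho\kappa|)-Cb\}.\tag{9}
$$
The same inequality holds with $\kappa$ and $\theta$ exchanged. This proves (ii).

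**Control of $\rho_+$.** For (iii), suppose that $|\kappa|=M\ge c_0$; the other case is symmetric. Then $\|y\|\ge c\sqrt d$ and $|\theta_+|\ge c_0$. If $S_+\ge c_0$, both claims are immediate. Otherwise $S_+=|\kappa_+|$, the first claim is (9), and (8) gives $p\le C(S_++\iota Q+b)$.

It now suffices to show that $|\rho_+|\le C(p+\iota|\rho|+b)$. We expand $\langle U,W\rangle/(d\|x\|\|y\|)$ according to (7).

- The first term contributes $O(p)$, and the third contributes $O(b)$.
- For every $w\perp v$, we have $\langle P_kv,w\rangle=-\rho\,k^\top w$. Since $W\perp v$, the second term contributes $O(\iota|\rho|)$.
- By (6), (c), (d), and (e), the last term contributes at most
$$
Cp+C\frac{L|\rho|+\sqrt{NL}}{\sqrt d\,\|x\|}+b\le C(p+\iota|\rho|+b).
$$

This proves (iii). ∎

### B.4 Proof of Lemma 6

By (5) and Proposition 1, $r/\mu=-\theta s+o_{\mathbb P}(1)$. We also have $\lambda x_1=\theta s'+o_{\mathbb P}(1)$ and $\lambda y_1=s+o_{\mathbb P}(1)$. Set $\bar X=X_1/\mu$. Lemma 10(i) then gives, in Euclidean norm,
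$$
\lambda U/\mu=\theta s'P_k\bar X+o_{\mathbb P}(1),\qquad\lambda W/\mu=sP_v\bar X+o_{\mathbb P}(1).
$$
Moreover, up to $o_{\mathbb P}(1)$,
$$
\|P_k\bar X\|^2=1-\kappa^2+2\gamma^2,\qquad k^{\star\top}P_k\bar X=1-\kappa^2,
$$
$$
\|P_v\bar X\|^2=1-\theta^2+2\gamma^2,\qquad k^{\star\top}P_v\bar X=1-\theta^2,\qquad v^{\star\top}P_v\bar X=-\theta\nu .
$$
Since $2\mu^2=d$, the two increments in (3) are
$$
-\alpha d\,\big(\theta^2ss'P_k\bar X+o_{\mathbb P}(1)\big)\qquad\text{and}\qquad-\alpha d\,\big(\theta s^2P_v\bar X+o_{\mathbb P}(1)\big).
$$
In case (i), the scalar coefficients are bounded away from zero and $\alpha d\to\infty$. So $k_+$ and $v_+$ equal $\mathrm{Proj}(P_k\bar X)$ and $\mathrm{Proj}(P_v\bar X)$, up to signs and $o_{\mathbb P}(1)$. In case (ii), the increments are tangent, so the normalizing factors are $1+O(\tau^2)+o_{\mathbb P}(1)$. Both formulas follow. ∎

### B.5 Proof of Proposition 7

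Let $j=\lceil\log_2d\rceil$, so that $t_1=4j$. Fix $\bar N\ge1$, and apply Lemma 5 at step $t$, conditionally on the past, with
$$
N_t=\min\big\{d^{1/4},\ \bar N\,2^{\min(|t-1|,\,|t-2j-2|)}\big\},\qquad b_t=N_t/\sqrt d .
$$
The total failure probability is at most $C\bar N^{-1/2}+Cjd^{-1/8}$. We work outside the failure event and take $\iota$ small in terms of $\bar N$. Consecutive values of $b_t$ differ by a factor of at most two. Also, $b_t\ge d^{-1/2}$ and $b_t/\sqrt\iota\le d^{-3/16}$. By Lemma 5(i), $M_t\le1-c_1$ for $1\le t\le t_1$.

**The larger overlap.** At $t=1$, we have $N_t=\bar N$, so $[M_1]\ge c(M_1+b_1)/\bar N^2$. Lemma 5(ii) then gives $M_2\ge b_2/\sqrt\iota$. Whenever $M_t\ge b_t/\sqrt\iota$, we have $[M_t]\ge M_t/2$, and thus
$$
M_{t+1}\ge\min\{c_0,2M_t\}\ge b_{t+1}/\sqrt\iota .
$$
It follows that $M_t\ge c_0$ for $j+2\le t\le t_1$. From time $j+2$ on, Lemma 5(iii) therefore applies.

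**The smaller overlap.** Call a time $t\ge j+2$ *active* if $S_t\ge\sqrt\iota\,Q_t+b_t/\sqrt\iota$. At an active time, Lemma 5(iii) gives
$$
S_{t+1}\ge\min\{c_0,\ c_0S_t/(4\iota)\}.\tag{10}
$$
We claim that $t+1$ is then active. This is clear if $S_{t+1}\ge c_0$. Otherwise, the bound on $Q_{t+1}$ and (10) give
$$
\sqrt\iota\,Q_{t+1}+b_{t+1}/\sqrt\iota\le C\sqrt\iota\,(S_{t+1}+S_t)+2S_t\le S_{t+1}.
$$

Suppose now that none of the times $j+3,\dots,2j+3$ is active. When $t+1$ is not active, the bound on $Q_{t+1}$ implies $Q_{t+1}\le Q_t/4+Cb_{t+1}/\sqrt\iota$. Hence
$$
\frac{Q_{t+1}}{b_{t+1}}\le\frac12\,\frac{Q_t}{b_t}+\frac C{\sqrt\iota}.
$$
Since $Q_{j+2}/b_{j+2}\le2\sqrt d$, we obtain $Q_t\le Cb_t/\sqrt\iota$ for $t=2j+2$ and $t=2j+3$. But $N_t=\bar N$ at $t=2j+2$, so at this time
$$
S_{t+1}\ge\min\Big\{c_0,\ \frac{c_0b_t}{\bar N^2\iota}-Cb_t\Big\}>Q_{t+1}
$$
for small $\iota$. This contradicts $S\le Q$.

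Some time $t\le2j+3$ is therefore active. At that time $S_t\ge d^{-1/2}$, so (10) gives $S_t\ge c_0$ for all $3j+3\le t\le t_1$. Since $\bar N$ is arbitrary, this holds with probability $1-o(1)$.

**Conclusion.** Apply Lemma 6(i) to the last $2i$ large steps, with $i$ fixed. As $\psi$ is a contraction, during the last $i$ steps $\kappa^2$ and $\theta^2$ are within $e^{-ci}+o_{\mathbb P}(1)$ of $u_\star$. Since $u_\star<1-u_\star+2\gamma^2$, for large $i$ each of these steps multiplies $\nu^2$ by at most $1-c$, up to an additive $o_{\mathbb P}(1)$. The result follows because $i$ is arbitrary. ∎

### B.6 Proof of Proposition 8

By symmetry, we may assume that $\kappa_{t_1}\ge0$. Consider the differential equation
$$
\dot\kappa=-\theta^2ss'(1-\kappa^2),\qquad\dot\theta=-\theta s^2(1-\theta^2),\qquad\dot\nu=\theta^2s^2\nu,
$$
started at $(\sqrt{u_\star},\pm\sqrt{u_\star},0)$. Along its solution, $\nu=0$, while $\kappa$ and $|\theta|$ decrease and stay positive. The quantity $J=\log\frac{1-\theta^2}{1-\kappa^2}$ starts at zero and satisfies
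$$
\dot J=2\theta^2s\,(s-\kappa s')>0
$$
by Assumption 2. After time one, we therefore have $1-\kappa^2\le e^{-J(1)}$, that is,
$$
\kappa\ge2\bar\kappa:=\sqrt{1-e^{-J(1)}}>0 .
$$
It follows that $\theta\to0$ exponentially fast. Choose a time $t_\omega\ge1$ after which $|\theta|\le\omega/2$.

Let $\tau=A/B$ and $i=\lceil t_\omega/\tau\rceil$. For $t_1\le t<t_1+i$, we have $\alpha_td\to\tau$. By Lemma 6(ii), these steps form an Euler scheme for the equation above, with local error $O(\tau^2)+o_{\mathbb P}(1)$. By Proposition 7 and the discrete Grönwall inequality, the global error is at most $Ce^{Ct_\omega}\tau+o_{\mathbb P}(1)$. It suffices to take $\tau$ small enough that $Ce^{Ct_\omega}\tau<\min\{\bar\kappa,\omega/2\}$. ∎

### B.7 Proof of Proposition 9

**A function of two variables.** We first build a Lyapunov function for the flow in $(\kappa,\nu)$. Choose $K\ge1$ such that
$$
\tfrac12K\big(1-\sigma(a)^2\big)\ge1+2\sup_{0<\kappa\le1}\frac{ss'}\kappa .
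$$
Let $\beta=s(e^{-3}2^{-K}\bar\kappa)$, and define
$$
\varphi(\kappa,\nu)=-\log\kappa-K\log\frac{\nu+\beta}{1+\beta},\qquad H=\varphi(\bar\kappa,0),
$$
with $\varphi=+\infty$ unless $\kappa>0$ and $\nu>-\beta$. Since $\Delta^2=2(1-\kappa)+2(1-\nu)$, we have $\varphi\ge c\Delta^2$.

The set $\mathcal K=\{\varphi\le H+3\}\cap[-1,1]^2$ is compact. On it, $\kappa(\nu+\beta)^K\ge e^{-3}\bar\kappa\beta^K$, so $\nu\le\beta$ implies $s\ge\beta$. We claim that
$$
D:=\frac{s'}\kappa(\nu-s)(1-\kappa^2)+K\frac{s(1-\nu^2)}{\nu+\beta}\ge c\Delta^2\quad\text{on }\mathcal K .\tag{11}
$$
If $\nu<s$, then $s\ge\beta$. Thus $|\nu|\le s\le\sigma(a)$, $\nu+\beta\le2s$, and $s-\nu\le2s$, so the choice of $K$ gives $D\ge1$. If $\nu\ge s$, both terms of $D$ are nonnegative. Because $s\le\sigma(a)<1$, they vanish together only at $(1,1)$. Near this point, $\nu-s$ is bounded below, so $D\ge c(2-\kappa-\nu)$. Compactness proves (11).

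**Correction for the bias.** Let $f$ be smooth and nondecreasing, equal to the identity up to $H+3$, and constant from $H+4$ on. Then $\Phi(z)=f(\varphi(\kappa,\nu))$ is smooth. On $\mathcal S$, it has bounded derivatives and satisfies
$$
c\Delta^2\le\Phi\le C\Delta^2,\qquad\|\nabla\Phi\|\le C\Delta .
$$
We have $\|\nabla h_0\|^2\ge s^2(1-\theta^2)$. By Proposition 1, this gives
$$
\|\nabla h\|\ge c\quad\text{on }\{\varphi\le H+4,\ |\theta|\le1/2\}.\tag{12}
$$
Let $\chi$ be a smooth cutoff, equal to one on $[-\frac14,\frac14]$ and to zero outside $[-\frac12,\frac12]$. Following the construction of Fletcher (1970), define
$$
\Lambda=\chi(\theta)\frac{\langle\nabla\Phi,\nabla h\rangle}{\|\nabla h\|^2},\qquad\Psi=\Phi-\Lambda h+K'h^2,
$$
where $\Lambda=0$ outside the set in (12), and $K'$ is a large constant. By (12) and Proposition 1, $\Lambda$ has bounded first and second derivatives, and $|\Lambda|\le C\Delta$. These bounds do not involve $K'$.

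We have $|\Lambda h|\le\Lambda^2/(2K')+K'h^2/2$. For large $K'$, it follows that
$$
\Psi\ge\max\{\Phi-1,\ \Phi/2\}+K'h^2/2 .\tag{13}
$$
Together with $|h|\le C\Delta$, this proves (i).

On $\Omega$, inequality (13) gives $\Phi=\varphi<H+3$, so $s\ge c$. It also gives $h^2\le2(H+2)/K'$. Since $h=\theta s+o(1)$, we can fix $K'$ so large that, on $\Omega$,
$$
|\theta|<\tfrac14,\qquad\|\nabla h\|\ge c,\qquad\langle2K'\nabla h-\nabla\Lambda,\nabla h\rangle\ge1 .\tag{14}
$$
With $K'$ fixed, (ii) holds for small $\omega$, because then $\Phi\le H+\frac12$ and $|h|\le\omega+o(1)$.

**The drift.** We now work on $\Omega$. There, $\Gamma=\nabla\Phi-\Lambda\nabla h$ is orthogonal to $\nabla h$, and
$$
\nabla\Psi=\Gamma+h\,(2K'\nabla h-\nabla\Lambda),\qquad\nabla\mathcal R=2\mu^2h\nabla h+\nabla V .
$$
Proposition 1 gives $\|\nabla V\|\le C\Delta$. By (14), we obtain
$$
\langle\nabla\Psi,\nabla\mathcal R\rangle\ge\langle\Gamma,\nabla V\rangle+2\mu^2h^2-C|h|\Delta .\tag{15}
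$$
To evaluate the first term, expand, on $\mathcal S$,
$$
V_0=\varepsilon^2+\gamma^2(1-2s\nu+s^2)+\theta\tilde V,\qquad\tilde V=\gamma^2s'(\theta s'-2\eta+2s\rho)=O(\Delta).
$$
In particular, $\nabla V_0(z^\star)=0$. The maps $\nabla V-\nabla V_0$ and $h-h_0$ thus vanish at $z^\star$, and they are $o(1)$-Lipschitz on the product of the unit balls. Consequently,
$$
\|\nabla V-\nabla V_0\|\le o(1)\Delta,\qquad|\theta|\le C|h|+o(1)\Delta .
$$
Next, $\nabla\Phi=(\partial_\kappa\varphi\,P_kk^\star,\ \partial_\nu\varphi\,P_vv^\star)$, so
$$
\langle\nabla\Phi,\nabla\theta\rangle=-\theta\nu\,\partial_\nu\varphi,\qquad
\langle\nabla\Phi,\nabla h_0\rangle=\theta\big(s'(1-\kappa^2)\partial_\kappa\varphi-s\nu\,\partial_\nu\varphi\big).
$$
The first identity gives $\langle\nabla\Phi,\nabla V_0\rangle=2\gamma^2D+O(|\theta|\Delta)$. The second gives $|\Lambda|\le C|\theta|+o(1)\Delta$. Combining these estimates with (11), we get
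$$
\langle\Gamma,\nabla V\rangle\ge c\Delta^2-C|h|\Delta .
$$
Insert this into (15), and use $C|h|\Delta\le\mu^2h^2+C^2\Delta^2/\mu^2$. For large $d$, we find $\langle\nabla\Psi,\nabla\mathcal R\rangle\ge c\Delta^2+\mu^2h^2$. In view of (i), this proves (iii). ∎

### B.8 Proof of Theorem 3

Take $H,\omega,c_2$ from Proposition 9, and set $A=\max\{1,2/c_2\}$. We choose $B_0$ large, then $L/d$ small in terms of $\delta$. Write $\bar t=t+Bd$. For $t\ge t_1$, we have $\alpha_td\le A/B$, and $\sum_{t\ge t_1}\alpha_t^2d\le A^2/B$.

By Propositions 8 and 9(ii), with probability at least $1-\delta/2$, one of $\pm z_{t_2}$ satisfies $\Psi\le H+1$. Moreover, $t_2\le d/2$. We condition on the past at time $t_2$ and assume by symmetry that $\Psi(z_{t_2})\le H+1$. Let $t_3$ be the first time $t\ge t_2$ at which $z_t\notin\Omega$. We write $\Psi_t=\Psi(z_t)$ and $h_t=h(z_t)$, and $\mathbb E_t$ for the expectation given the past at time $t$.

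**The iterates stay in $\Omega$.** For $t_2\le t<t_3$, Lemma 10 and Proposition 9(iii) give
$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\alpha_t(c_2\Psi_t+\mu^2h_t^2)+C\alpha_t^2d\,(1+\mu^2h_t^2).
$$
For large $B_0$, we have $C\alpha_td\le1/2$, so that
$$
\mathbb E_t\Psi_{t+1}\le(1-c_2\alpha_t)\Psi_t-\tfrac12\alpha_t\mu^2h_t^2+C\alpha_t^2d .\tag{16}
$$
Summing (16) up to $t_3$ and using $\Psi\ge0$ yields $\mathbb E\sum_{t_2\le t<t_3}\alpha_t\mu^2h_t^2\le C$.

Let $\Xi$ be the martingale that starts at zero and has increments $\mathbf 1_{t<t_3}(\Psi_{t+1}-\mathbb E_t\Psi_{t+1})$. By Lemma 10,
$$
\sup_t\mathbb E\,\Xi_t^2\le C\,\mathbb E\sum_{t_2\le t<t_3}\alpha_t^2d\,(1+\mu^2h_t^2)\le C/B .
$$
For large $B_0$, (16) also gives $\Psi_{t\wedge t_3}\le H+\frac32+\Xi_t$. By Doob's inequality,
$$
\mathbb P(t_3<\infty)\le\mathbb P\big(\sup_t\Xi_t\ge\tfrac12\big)\le C/B\le\delta/2 .
$$
Let $\mathcal E$ be the event that the condition at time $t_2$ holds and $t_3=\infty$. Then $\mathbb P(\mathcal E)\ge1-\delta$.

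**Convergence.** By (16), the process $\mathbf 1_{t<t_3}\Psi_t+C\sum_{i\ge t}\alpha_i^2d$ is a nonnegative supermartingale. As in Robbins & Siegmund (1971), it converges almost surely, and $\sum_{t<t_3}\alpha_t\Psi_t<\infty$ almost surely. Since $\sum_t\alpha_t=\infty$, we get $\Psi_t\to0$, and thus $z_t\to z^\star$, almost surely on $\mathcal E$. We remove the exceptional null set from $\mathcal E$.

**Rate for the parameters.** By (16), $u_t=\mathbb E[\mathbf 1_{t<t_3}\Psi_t]$ satisfies
$$
u_{t+1}\le(1-2/\bar t)\,u_t+Cd/\bar t^2 .
$$
At time $t_2$, we have $u_{t_2}\le(H+1)(B+1)d/\bar t_2$. By induction,
$$
u_t\le\frac{Cd}{\delta\,\bar t}.\tag{17}
$$
By Proposition 9(i), this is the required bound on $\|z_t-z^\star\|^2$.

**Rate for the risk.** Since $\nabla V(z^\star)=0$, we have $|V(z)-V(z^\star)|\le C\Delta^2$. It remains to bound $\mu^2w_t$, where $w_t=\mathbb E[\mathbf 1_{t<t_3}h_t^2]$. On $\Omega$,
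$$
\langle\nabla(h^2),\nabla\mathcal R\rangle=4\mu^2h^2\|\nabla h\|^2+2h\langle\nabla h,\nabla V\rangle\ge cd\,h^2-C\Psi/d .
$$
Apply Lemma 10 to $h^2$ and use (17). For large $B_0$ and $d\ge1/\delta$, this gives
$$
w_{t+1}\le(1-cd/\bar t)\,w_t+Cd/\bar t^2 .
$$
For large $d$ and a large constant $C'$, the sequence $C'/\bar t$ is a supersolution of this recursion. Hence
$$
w_t\le C'/\bar t+C(\bar t_2/\bar t)^{cd}.
$$
If $t\ge d$, then $\bar t_2/\bar t\le q:=(B+\frac12)/(B+1)<1$. The last term is then at most $C\bar t_2q^{cd-1}/\bar t$, which is at most $1/\bar t$ when $d$ is large in terms of $\delta$. Therefore $\mu^2w_t\le Cd/t$, and the proof is complete. ∎

### B.9 Proof of Corollary 4

For each integer $i\ge2$, apply Theorem 3 with $a=i$ and $\delta=1/i$. By (1) and Markov's inequality, there is a $d_i$ such that, for all $d\ge d_i$ and all $z_0$,
$$
\mathbb P\Big(\mathcal R_\lambda(z_n)>\varepsilon^2+\gamma^2(1-\sigma(i))^2+1/i\Big)\le2/i .
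$$
We may take $(d_i)$ strictly increasing. In dimension $d$, use the largest $i$ such that $d_i\le d$. Since $\sigma(i)\to1$ and $\mathcal R_\lambda\ge\varepsilon^2$, the first claim follows. The converse is Proposition 2(ii). ∎

## C Technical results

**Lemma 10.** *Let $L\le d$ and $z\in\mathcal S$.*

*(i) The Euclidean norms of $\lambda\sum_{\ell\ge2}x_\ell Z_\ell$ and $\lambda\sum_{\ell\ge2}y_\ell Z_\ell$ are at most $C\sqrt L$ in $L^4$.*

*(ii) $\mathbb E\|g\|^2\le Cd\,(1+\mu^2h^2)$.*

*(iii) If $F$ is smooth near $\mathcal S$, with first and second derivatives bounded by $C$ on $\mathcal S$, then*
$$
|F(z_+)-F(z)|\le C\alpha\|g\|,\qquad|F(z_+)-F(z)-\alpha\langle\nabla F,g\rangle|\le C\alpha^2\|g\|^2 .
$$

*Proof.* (i) The matrix with rows $Z_2,\dots,Z_L$ has operator norm at most $C(\sqrt d+\sqrt L)$ in $L^8$ (Vershynin, 2018, Theorem 4.4.5). The vectors $(x_\ell)_{\ell\ge2}$ and $(y_\ell)_{\ell\ge2}$ have norms at most $C\sqrt L$ in $L^8$. Since $\lambda\sqrt d\le C$, Hölder's inequality gives the claim.

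(ii) The coefficients $\lambda x_1$ and $\lambda y_1$ are bounded in $L^8$, and $\|X_1\|$ is at most $C\sqrt d$ in $L^8$. With (i), this bounds $\lambda\|(U,W)\|$ by $C\sqrt d$ in $L^4$. By (5), $r=\xi-\mu h+r'$, where $r'$ is bounded in $L^4$. We conclude by the independence of $\xi$ and $(U,W)$, and by the Cauchy–Schwarz inequality for $r'$.

(iii) The first two derivatives of $\mathrm{Proj}$ are bounded by a universal constant outside the open unit ball. Since $g=(g_k,g_v)$ is tangent, the curve
$$
u\in[0,1]\mapsto\big(\mathrm{Proj}(k+u\alpha g_k),\ \mathrm{Proj}(v+u\alpha g_v)\big)\in\mathcal S
$$
has initial velocity $\alpha g$, speed at most $C\alpha\|g\|$, and acceleration at most $C\alpha^2\|g\|^2$. Apply Taylor's formula to $F$ along this curve. ∎

**Lemma 11.** *For every $z\in\mathcal S$, $\mathbb P(|r|\le1/d)\le Cd^{-1/8}$.*

*Proof.* Condition on everything except $Z_2$, which exists because $L\ge2$. Then $r$ is a constant minus $F=\sigma(\lambda Z_2^\top k)Z_2^\top v$.

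Use polar coordinates in a plane containing $k$ and $v$, so that $Z_2^\top k=R\cos\vartheta_1$ and $Z_2^\top v=R\cos\vartheta_2$. Each angle is uniform. The radius $R$ is independent of the angles and has density at most one.

Let $u\le1$. Except with probability $Cu$, the numbers $R$, $|\cos\vartheta_1|$, and $|\cos\vartheta_2|$ all exceed $u$. For fixed angles, $F$ is monotone in $R$, and on this event
$$
|\partial_RF|\ge u\,\sigma(\lambda u^2)\ge c\lambda u^3 .
$$
Hence $\mathbb P(|r|\le1/d)\le Cu+C/(d\lambda u^3)$. Take $u=d^{-1/8}$. ∎

## D Further discussion of related work

**Single-location models.** Dohmatob (2025) describes the population risk and its gradient dynamics for softmax attention. Duranthon et al. (2025) compare activations and give an asymptotic characterization of the empirical risk minimizer. They support the stability of the invariant manifold numerically and leave a convergence proof open. Pantea & Dieuleveut (2026) extend the theorem of Marion et al. to axial attention, again for the population risk and generic points of $\mathcal M$. They treat other initializations experimentally, with a penalty. Sagitova et al. (2026) study online SGD from a random initialization for multi-head softmax attention at fixed sequence length. Their target is the informative token itself, so there is no value direction to learn.

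**Origin of the tools.** The five overlaps and the reduced dynamics in $(\kappa,\nu)$ are due to Marion et al. (2025). Following online SGD through a few overlaps goes back to Saad & Solla (1995); see also Ben Arous et al. (2021).

Feature learning by one or a few large steps was analyzed by Ba et al. (2022) and, for attention, by Oymak et al. (2023) and Barnfield et al. (2025). Those works use large batches, so the signal is carried by the mean gradient. Our large steps use one sample each, and the signal is carried by the direction of the fluctuations. Benefits of large initial learning rates and of anisotropic gradient noise have been studied in other models by Li et al. (2019) and Zhu et al. (2019).

Finally, $\Psi$ has the form of the augmented Lagrangian of Fletcher (1970), which also serves as a merit function for stochastic landing methods (Vary et al., 2024). We apply it to a barrier function rather than to the objective, with the vanishing of the bias as the constraint.
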